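# EXACT DOMINATION OF SAMPLE QUANTILES BY QUASIQUANTILES

Claude

*Autonomous unpublished manuscript*

Reiss (1980) showed that the quasiquantile $(Z_{r-m}+Z_{r+m})/2$ can be more concentrated than the sample quantile $Z_r$ on all intervals centred at the true quantile, up to a remainder term. We study when the remainder can be dropped. Let the density be log-concave, $n$ large and $m=O(n^{2/3})$. If the kink of the density at the quantile is below Reiss's bound, exact domination holds for $1\le m\le(1-\delta)c^*n^{2/3}$ and fails for $m\ge(1+\delta)c^*n^{2/3}$. If the kink is above the bound, it fails for all these $m$. The constant $c^*$ can be smaller than the known expansions suggest. For symmetric distributions that are lighter-tailed than the logistic in van Zwet's sense, we obtain sharp results at fixed sample sizes.

*Key words and phrases.* Quasiquantiles, peakedness, universal domination, moderate deviations, order statistics.

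## 1. Introduction

An estimator may be better than a competitor in the sense of a smaller variance, or of a better second term in an expansion. It may also be better in the strong sense that it is at least as likely to fall in *every* interval centred at the true value. The strong comparison is due to Birnbaum (1948). It is equivalent to having no larger risk for every loss that increases with the absolute error (Hwang (1985)). We call it *domination*.

The simplest competitors of the sample quantile are averages of two order statistics. Mosteller (1946) computed their efficiency for normal samples. Hodges and Lehmann (1967) found that the quasimedian at rank distance $m$ reduces the variance by a factor of about $1-2m/n$ for smooth symmetric densities. Reiss (1980) removed the symmetry, let $m$ grow, and passed from variances to covering probabilities. For $m\ge n^{1/2+\delta}$ his formula (3.3) gives the covering probability of the quasiquantile, on an interval of radius $\tau$ asymptotic standard deviations, as

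$$2\Phi(\tau(1+s_n))-1+o(s_n).\tag{1.1}$$

Here $s_n$ does not depend on $\tau$, and a good choice of $m$ makes it positive and of order $n^{-1/3}$. Falk (1984, 1985) and Sheather and Marron (1990) obtained asymptotic comparisons for kernel averages of order statistics.

Formula (1.1) looks like domination, but does not imply it. The gain is about $2\tau\varphi(\tau)s_n$, and the remainder swamps it when $\tau$ is small or large. We therefore ask: *for which $m$, if any, does the quasiquantile dominate the sample quantile exactly?*

The exact results known to us point in other directions. For symmetric distributions the sample median is the best single order statistic (Malinovsky and Rinott (2009)). Without restrictions on the distribution, even the average of the two central observations can be very poor (Zieliński (1995)). The midrange and the median of three logistic observations have the same distribution (George and Rousseau (1987)).

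For log-concave densities we find the range of $m$, within $m=O(n^{2/3})$, together with its sharp constant. In particular, if the density is log-concave and differentiable at the median, then for large $n$ every quasimedian with $1\le m\le n^{2/3}/2$ dominates the sample median. The main tool is an exact formula for the effect of increasing $m$ by one. It leads to an expansion with a relative, rather than an additive, error.

Section 2 fixes the notation and Section 3 discusses the results. They are proved in Sections 4 and 5 by means of the lemmas of Section 6. Section 7 lists what remains open.

## 2. Notations and the models

Let $Z_1\le\dots\le Z_n$ be the order statistics of $n$ independent observations from a distribution $P$ with distribution function $F$ and density $p$. We also write $P$ for probabilities concerning the sample. The standard normal distribution function and density are $\Phi$ and $\varphi$.

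Fix $q\in(0,1)$. Let $\theta$ be the $q$-quantile, let $\sigma^2=q(1-q)$, and let $r\in\{1,\dots,n\}$ satisfy $|r-nq|\le1$. The quasiquantiles are

$$Q_m=(Z_{r-m}+Z_{r+m})/2,\qquad 0\le m\le\min(r-1,n-r),\tag{2.1}$$

so that $Q_0=Z_r$. An estimator $T$ *dominates* $T'$ under $P$ if

$$P\{|T-\theta|\le t\}\ge P\{|T'-\theta|\le t\}\qquad\text{for all }t>0.\tag{2.2}$$

If $p$ is log-concave, so are $F$ and $1-F$ (see Bagnoli and Bergstrom (2005)). Hence, almost everywhere on the support,

$$-\frac1{1-F}\le\frac{p'}{p^2}\le\frac1F,\qquad p\le\frac{p(\theta)}{\min(q,1-q)}.\tag{2.3}$$

Moreover, $p'$ has one-sided limits at $\theta$. Define the *slope* $\kappa$, the *kink* $A\ge0$ and the number $B$ by

$$-p'(\theta\pm)/p(\theta)^2=\kappa\pm A,\qquad B=1-4A\sigma^2.\tag{2.4}$$

By (2.3), $\kappa$ and $A$ are bounded in terms of $q$. The condition $B>0$ corresponds to the condition $A<1/(4q(1-q))$ of Reiss (1980).

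Put $\Psi(v)=p(\theta)(F^{-1}(q+v)-\theta)$. Given $\omega:(0,1)\to[0,\infty]$ with $\omega(0+)=0$, let $\mathcal L(\omega)$ be the family of all $P$ with a log-concave density such that

$$|\Psi''(v)-\kappa-A\operatorname{sgn}v|\le\omega(|v|)\quad\text{a.e.}\tag{2.5}$$

Every distribution with a log-concave density belongs to some $\mathcal L(\omega)$. The function $\omega$ serves only to make the results uniform.

Put $\rho=(1-2q)/\sigma^2$, and for $c\ge0$, $y>0$ let

$$S(c,y)=\frac y{\sigma^2}\Big(\frac{\kappa(c^2+y^2)}2+\frac{\rho y^2}3\Big),\qquad
\Lambda(c,y)=-\frac{cy^2}{4\sigma^4}+\frac{Ay}{\sigma^2}\int_0^y\max(s,c)\,ds,$$

and $G(c,y)=e^{\Lambda(c,y)}\cosh S(c,y)$. For $B>0$ define

$$c^*=\sup\{c\ge0:\ G(c,y)\le G(0,y)\text{ for all }y>0\}.\tag{2.6}$$

Finally, $\mathcal S$ is the family of distributions of $\theta+\psi(Y)$, where $Y$ is standard logistic and $\psi$ is odd, continuous, strictly increasing, and concave on $[0,\infty)$. These are the symmetric distributions that are lighter-tailed than the logistic in the sense of van Zwet (1964). They include the logistic, normal and uniform distributions. For $\mathcal S$ we take $q=\frac12$ and write

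$$W_k=(Z_k+Z_{n+1-k})/2,\qquad 1\le k\le(n+1)/2.$$

## 3. Discussion of the results

**A. Log-concave densities.** Let $B>0$, $\kappa\ne0$ and $m\sim cn^{2/3}$ with $c>0$. On an interval of radius $\tau\sigma/(p(\theta)n^{1/2})$, with $\tau$ fixed, the covering probability of $Q_m$ exceeds that of $Z_r$ by

$$\frac m{2\sigma^2n}\,\tau\varphi(\tau)\Big(B-\frac{\kappa^2c^3}2+o(1)\Big).\tag{3.1}$$

This is the Reiss-type expansion; it also follows from (6.13). The leading term is positive for $c<c_0$ and largest at $c=c_1$, where

$$c_0=(2B/\kappa^2)^{1/3},\qquad c_1=(B/(2\kappa^2))^{1/3}.\tag{3.2}$$

One might expect domination for all $c<c_0$. Theorem 4.3 shows that the true threshold is $c^*$, and Theorem 4.5 shows that

$$c_1<c^*\le c_0.$$

Thus the choice of $m$ that maximizes (3.1) gives exact domination for large $n$. Since $\kappa$ is bounded, a single $m$ of order $n^{2/3}$ works throughout $\{P\in\mathcal L(\omega):B\ge\delta\}$. For large $n$ the sample quantile is therefore inadmissible in Hwang's sense in this nonparametric family.

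The reason why $c^*$ can be smaller than $c_0$ lies in deviations of order $n^{-1/3}$. At that distance the two tails of $Z_r$ differ by a constant factor. The bias of $Q_m$ also changes each tail by a constant factor, and it may favour the heavier one. For $A=0$ we obtain

$$c^*=c_0\iff12\gamma^2+8(1-2q)\gamma\le1,\qquad\text{where }\gamma=\sigma^2\kappa.\tag{3.3}$$

At the median this reads $\kappa^2\le4/3$. The exponential distribution has $\kappa=2$ there. So for $c^*<c<c_0$ its quasimedian wins on every interval considered in (3.1), yet loses on some intervals with radius of order $n^{-1/3}$.

At the median, (2.3) gives $|\kappa|\le2$. Hence $c^*>\frac12$ whenever $A=0$, which is the statement made in Section 1.

**B. Symmetric distributions.** In $\mathcal S$ no large-sample argument is needed (Theorem 5.1). The concentration improves at each step as the two order statistics move outward from the median to the terciles. For odd $n$, their average dominates the median as long as they lie between the quartiles. In particular, for normal samples of size $n=4k-1$ the mean of the two quartiles dominates the median.

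Both bounds are sharp for the logistic distribution. For that distribution $W_k$ and $W_{k+1}$ have the same law when $n=3k$. The case $k=1$ is the identity of George and Rousseau.

**C. The role of the tails.** Some global assumption is necessary. If the distribution is restricted only near the quantile, the only estimator that dominates $Z_r$ throughout the model is $Z_r$ itself (Theorem 5.2).

The form of the estimator matters too. Reiss's five-point estimator achieves a larger asymptotic gain than $Q_m$ for smooth densities with $\kappa\neq0$. But if $m$ is small compared with $n$, it dominates $Z_r$ under no log-concave density (Theorem 5.3).

## 4. Log-concave densities

For $c,y>0$ put

$$U(c,y)=\frac{4\sigma^4}{cy^2}\log\frac{\cosh S(c,y)}{\cosh S(0,y)},\qquad
V(c,y)=1-\frac{4A\sigma^2}c\int_0^c\min(1,s/y)\,ds.$$

Then

$$\log\frac{G(c,y)}{G(0,y)}=\frac{cy^2}{4\sigma^4}\,\big(U(c,y)-V(c,y)\big).\tag{4.1}$$

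The function $V$ is nonincreasing in $c$, and $V\ge B$. Since $\log\cosh S$ is convex in $c^2$ and $\log\cosh$ has Lipschitz constant 1,

$$U(c,y)/c\ \text{ is nondecreasing in }c,\qquad |U(c,y)|\le2\sigma^2|\kappa|c/y.\tag{4.2}$$

So for $B>0$ the set in (2.6) is a closed interval. If $\kappa=0$, then $U=0$ and $c^*=\infty$.

**Theorem 4.3.** *Let $q$, $\omega$, $C>0$ and $\delta\in(0,1)$ be given. There is an $n_0$ such that the following holds for all $n\ge n_0$, $P\in\mathcal L(\omega)$ and $1\le m\le Cn^{2/3}$.*

*(i) If $B\ge\delta$ and $m\le(1-\delta)c^*n^{2/3}$, then $Q_m$ dominates $Z_r$. The inequality (2.2) is strict for $t\le n^{-1/3}/p(\theta)$.*

*(ii) If $B\ge\delta$ and $m\ge(1+\delta)c^*n^{2/3}$, then $Q_m$ does not dominate $Z_r$.*

*(iii) If $B\le-\delta$, then $Q_m$ does not dominate $Z_r$.*

**Proof.** We may assume $\theta=0$ and $p(0)=1$. Put $c=mn^{-2/3}$, $y=tn^{1/3}$ and

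$$D_m(t)=P\{|Q_m|\le t\}-P\{|Z_r|\le t\}.$$

(i) By (2.5), $|\Psi(v)|\le2|v|$ in a fixed neighbourhood of 0. Hence, for large $n$ and $y\ge12C+1$,

$$F(t)\ge(r+5m)/n,\qquad F(-t)\le(r-5m)/n.$$

Lemma 6.3 then gives $D_m(t)\ge0$.

It remains to exclude a sequence $(n,P,m,t)$ with $n\to\infty$, $0<y\le12C+1$ and $D_m(t)\le0$. Passing to a subsequence, we may assume that $c\to0$ or that $c$ is bounded away from zero.

If $c\to0$, apply Lemma 6.4 to $i=1,\dots,m$. Since $\zeta\le1$, each value of $\Gamma$ is at least $\delta-o(1)$, uniformly in $i$. Thus $D_m(t)>0$ for large $n$.

If $c$ is bounded away from zero and $c^*<\infty$, then (4.2) gives

$$U(c,y)\le(c/c^*)\,U(c^*,y)\le(1-\delta)V(c^*,y)\le(1-\delta)V(c,y).\tag{4.4}$$

The inequality between the outer terms also holds if $c^*=\infty$. By (4.1),

$$G(c,y)\le G(0,y)\exp\{-\delta^2cy^2/(4\sigma^4)\}.$$

Since $G(0,y)\ge1$, formula (6.13) again gives $D_m(t)>0$ for large $n$.

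(ii) By Theorem 4.5 below, $c^*$ is bounded away from zero, so $m\to\infty$. Put $c'=(1+\delta/2)c^*$. There is a $y$ with $U(c',y)>V(c',y)\ge\delta$. By (4.2) this $y$ is bounded uniformly, and

$$U(c,y)\ge(c/c')\,U(c',y)\ge(1+\delta/3)V(c,y).$$

Now (4.1) and (6.13) give $D_m(yn^{-1/3})<0$ for large $n$.

(iii) For each $n$ choose $t$ so small that $y\le1/n$ and, in Lemma 6.4, $\zeta\ge1-1/n$ for all $i\le m$. The $i$th value of $\Gamma$ is then $B-2\kappa^2i^3/n^2+o(1)\le-\delta+o(1)$. Hence $D_m(t)<0$ for large $n$. □

**Theorem 4.5.** *Let $p$ be log-concave with $B>0$ and $\kappa\ne0$. Then $c_1<c^*\le c_0$. If $A=0$, then (3.3) holds.*

**Proof.** By reflection we may assume $\kappa>0$. As $y\to0$ we have $U\to\kappa^2c^3/2$ and $V\to B$. This gives $c^*\le c_0$. Put

$$\gamma=\sigma^2\kappa,\qquad\beta=\gamma^2+\tfrac23(1-2q)\gamma,\qquad u=y/c,\qquad x=\kappa c^2y/(2\sigma^2).$$

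Then

$$S(c,y)=S(0,y)+x,\qquad S(0,y)=\frac{\beta u^2}{\gamma^2}\,x,\qquad\frac{cy^2}{4\sigma^4}=\frac{x^2}{\kappa^2c^3}.\tag{4.6}$$

I. Let $c=c_1$, so that $x=Bu/(4\gamma)$. By (2.3), $\kappa+A\le1/(1-q)$, that is, $q\ge\gamma+(1-B)/4$. Therefore

$$\beta\le\gamma(1+B-\gamma)/3\le\min\{\gamma(1+B)/3,\ (1+B)^2/12\}.\tag{4.7}$$

From (4.6) and $\tanh s\le\min(1,s^+)$ we get

$$U=\frac B{2x^2}\int_0^x\tanh(S(0,y)+s)\,ds\le\min\Big\{\frac{2\gamma}u,\ B\Big(\frac14+\frac{\beta^+u^2}{2\gamma^2}\Big)\Big\}.\tag{4.8}$$

We have $V=B+(1-B)u/2$ for $u\le1$, and $V\ge(1+B)/2$ for $u\ge1$. In both cases $V\ge\frac12(1+B)\min(1,u)$.

Suppose that $U>V/1.05$. The first bound in (4.8) gives $u\min(1,u)<4.2\gamma/(1+B)$. By (4.7), $\beta^+u^2/\gamma^2$ is then at most $1.4$ if $u\le1$, and at most $1.47$ if $u\ge1$. The second bound in (4.8) gives $U\le0.985B$. Thus in all cases

$$U(c_1,y)\le0.985\,V(c_1,y)\qquad\text{for all }y>0.$$

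The $c$-derivatives of $cU$ and $cV$ are $4\sigma^2\kappa cy^{-1}\tanh S$ and $1-4A\sigma^2\min(1,c/y)$. Near $c_1$ they are bounded uniformly in $y$. Since $V\ge B>0$, it follows that $c^*>c_1$.

II. Let $A=0$ and $c=c_0$, so that $x=u/\gamma$. By (4.6), the inequality $U\le V$ holds for all $y$ if and only if

$$\cosh x+\tanh(\beta x^3)\sinh x\le e^{x^2/2}\qquad\text{for all }x>0.\tag{4.9}$$

The coefficients of $x^4$ show that $\beta\le1/12$ is necessary.

Conversely, if $\beta\le1/12$, the left side of (4.9) is at most $\cosh x+(x^3/12)\sinh x$. Comparing the coefficients of $x^{2i}$, it suffices to show that

$$1+2i(2i-1)(2i-2)/12\le1\cdot3\cdots(2i-1),\qquad i\ge2.$$

There is equality at $i=2$. At each further step the left side grows by a factor of at most 5, and the right side by a factor of at least 5. Finally, $\beta\le1/12$ is the condition in (3.3). □

## 5. Results for a fixed sample size

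**Theorem 5.1.** *Let $P\in\mathcal S$ and $n\ge3$.*

*(i) If $n/3\le k\le(n-1)/2$, then $W_k$ dominates $W_{k+1}$.*

*(ii) If $n$ is odd and $(n+1)/4\le k\le(n+1)/2$, then $W_k$ dominates the sample median.*

*(iii) If $P$ is logistic, then (i) fails for every $k<n/3$, and (ii) fails for every $k<(n+1)/4$. Moreover, $W_{\lceil n/3\rceil}$ dominates every $W_k$, and $W_k$ and $W_{k+1}$ have the same distribution if $n=3k$.*

**Proof.** Let $\theta=0$. By symmetry it suffices to compare upper tails at $t>0$.

I. The function $\lambda=p/(F(1-F))=(\psi^{-1})'$ is even and nondecreasing in the absolute value of its argument. Apply Lemma 6.1 with $l=k$. We have $L>R$ and $\lambda(t+x)\ge\lambda(t-x)$, and also

$$R(1-R)-L(1-L)=(R-L)M.$$

The bracket in (6.2) is therefore at least

$$\lambda(t-x)\big[k(1-R)-k(1-L)+j(R-L)\big]=\lambda(t-x)\,(3k-n)(L-R).$$

This proves (i). For the logistic distribution $\lambda$ is constant and we have equality. This proves all of (iii) except the assertion about (ii).

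II. Let $n=2r-1$ and $k<r$, and let $P$ be standard logistic. With $L,R,M$ as in Lemma 6.1, the density of $W_k$ at $t$ is proportional to

$$\int_0^\infty(LR)^{k}(1-L)(1-R)M^{n-2k}\,dx.$$

Put $z=\tanh(x/2)$, $s=\sinh^2(t/2)$ and $D=1+(1-z^2)s$. Then

$$LR=\frac{(1-z)^2}{4D},\qquad(1-L)(1-R)=\frac{(1+z)^2}{4D},\qquad M=\frac zD.$$

So this density is proportional to

$$\int_0^1w(z)\,(1-z^2)^{r-1}z^{n-2k}D^{-(2r-k)}\,dz,\qquad w(z)=(1-z)^{2k-r}(1+z)^{2-r}.$$

With $w$ replaced by 1, the substitution $\xi=1-z^2$ gives Euler's integral

$$\tfrac12\int_0^1\xi^{r-1}(1-\xi)^{r-k-1}(1+\xi s)^{-(2r-k)}\,d\xi=\text{const}\cdot(1+s)^{-r}.$$

This is proportional to the density of $Z_r$.

The ratio of the two densities is thus a constant multiple of a weighted mean of $w$. For $s_1<s_2$ the quotient $D(s_1,z)/D(s_2,z)$ increases in $z$, so the normalized weights increase stochastically with $s$. If $2k\ge r$, then $w$ is nonincreasing. Hence the ratio of the densities is nonincreasing in $|t|$, and (ii) follows for the logistic distribution.

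If $2k<r$, consider the event that $k$ given observations exceed $2t$ and the others are positive. It shows that $P\{W_k>t\}\ge\text{const}\cdot e^{-2kt}$, whereas $P\{Z_r>t\}=O(e^{-rt})$. This completes (iii).

III. For $t\ge0$ the function $x\mapsto\psi(t+x)+\psi(t-x)$ is nonnegative and nonincreasing on $[0,\infty)$. Hence

$$|\psi(a)+\psi(b)|/2\le\psi(|a+b|/2)\qquad\text{for all }a,b.$$

When a logistic sample is transformed by $\psi$, the new $|W_k|$ is thus at most $\psi$ of the old one, with equality for the median. This extends (ii) to $\mathcal S$. □

**Theorem 5.2.** *Let $F_0$ be absolutely continuous with unique $q$-quantile 0, and let $\varepsilon>0$ satisfy $F_0(-\varepsilon)>0$ and $F_0(\varepsilon)<1$. Let $\mathcal P$ consist of all translates of the absolutely continuous distributions whose distribution function agrees with $F_0$ on $[-\varepsilon,\varepsilon]$. If $T$ dominates $Z_r$ under every $P\in\mathcal P$, then $T=Z_r$ almost everywhere.*

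**Proof.** Suppose that $T>Z_r$ on a set of positive Lebesgue measure; the other case is symmetric. Then there are numbers $K>|s|$ and a set $E\subset[-K,K]^n$ of positive measure on which $Z_r<s<T$.

Put $\theta=-K-\varepsilon-1$ and $t=s-\theta$. Let $P_\delta\in\mathcal P$ have quantile $\theta$, and spread its mass outside $[\theta-\varepsilon,\theta+\varepsilon]$ uniformly over three intervals:

- mass $F_0(-\varepsilon)$ on $[\theta-\varepsilon-1,\theta-\varepsilon]$;
- mass $\delta$ on $[s,K]$;
- the remaining mass on $[\theta+\varepsilon,s]$.

As $\delta\to0$,

$$P_\delta\{|Z_r-\theta|>t\}=P_\delta\{Z_r>s\}=O(\delta^{n-r+1}).$$

A point of $E$ has at most $n-r$ coordinates above $s$. Hence $P_\delta\{|T-\theta|>t\}\ge P_\delta(E)\ge\text{const}\cdot\delta^{n-r}$, a contradiction. □

**Theorem 5.3.** *If $p$ is log-concave and $1\le m\le\min(r-1,n-r)/56$, then Reiss's estimator*

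$$\hat Q=(-2Z_{r-2m}+8Z_{r-m}+13Z_r+8Z_{r+m}-2Z_{r+2m})/25$$

*does not dominate $Z_r$.*

**Proof.** Let $\theta=0$, $\lambda=28/29$ and $\bar F=1-F$. Let $E_t$ be the event that $r-2m$ observations are negative and the others lie in $(\lambda t,t)$. On $E_t$ we have $\hat Q>26t/25$.

If the support is bounded, we may assume by reflection that its endpoint farthest from 0 is $t>0$. Then $P(E_t)>0=P\{|Z_r|>t\}$.

Otherwise, use $P\{|Z_r|>t\}\le2^n(\bar F(t)^{n-r+1}+F(-t)^r)$. By reflection we may assume that the first term is the larger one along a sequence $t\to\infty$. Log-concavity gives $\bar F(\lambda t)\ge\bar F(0)^{1-\lambda}\bar F(t)^\lambda$. Along the sequence, therefore,

$$P(E_t)\ge\text{const}\cdot\bar F(t)^{\lambda(n-r+2m)}\ge\text{const}\cdot\bar F(t)^{n-r}.$$

This eventually exceeds $P\{|Z_r|>t\}$. □

## 6. Auxiliary results

The first proof reads an average of two order statistics from the signs of the observations, ordered by their distance from a point. This device goes back to Walsh (1949).

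**Lemma 6.1.** *Let $P$ have a density, let $k,l\ge1$ and $j=n-k-l\ge1$, and put $T_{k,l}=(Z_k+Z_{n+1-l})/2$. For $x>0$ write*

$$L=F(t-x),\qquad R=1-F(t+x),\qquad M=1-L-R,\qquad p_\pm=p(t\pm x).$$

*Then*

$$P\{T_{k+1,l+1}>t\}-P\{T_{k,l}>t\}=\frac12\int\frac{n!}{k!\,l!\,j!}L^kR^lM^j\Big[\frac{lp_+}R-\frac{kp_-}L+\frac{j(p_+-p_-)}M\Big]dx,\tag{6.2}$$

*where the integral extends over $\{x>0:LRM>0\}$.*

**Proof.** List the observations by decreasing distance from $t$. Let $e_i=+1$ or $-1$ according as the $i$th lies above or below $t$. Almost surely, $T_{k,l}>t$ if and only if the $l$th plus occurs before the $k$th minus. Equivalently, at least $l$ of the first $k+l-1$ signs are plus.

Let $E$ be the event that exactly $l$ of the first $k+l$ signs are plus. Outside $E$ the two events in (6.2) coincide. On $E$, we have $T_{k,l}>t$ if and only if $e_{k+l}=-1$, and $T_{k+1,l+1}>t$ if and only if $e_{k+l+1}=+1$. The left side of (6.2) is therefore the expectation of

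$$\tfrac12\,1_E\,(e_{k+l}+e_{k+l+1}).$$

Integrate over the distance $x$ of the $(k+l)$th, respectively the $(k+l+1)$th, observation. The multinomial formula gives the terms $lp_+/R$ and $-kp_-/L$ for $e_{k+l}$, and the terms $\pm jp_\pm/M$ for $e_{k+l+1}$. □

In the rest of this section we take

$$k=r-i,\qquad l=n+1-r-i,\qquad j=2i-1.$$

Then $T_{k,l}=Q_i$ and $T_{k+1,l+1}=Q_{i-1}$.

**Lemma 6.3.** *Let $p$ be log-concave and $m\ge1$. If $F(t)\ge(r+5m)/n$, then $P\{Q_m>t\}\le P\{Z_r>t\}$. If $F(t)\le(r-5m)/n$, then $P\{Q_m<t\}\le P\{Z_r<t\}$.*

**Proof.** Put $u=1-F(t)$. We prove the first inequality under the slightly weaker condition $nu\le n-r-5m+1$. The second then follows by reflection. We may assume $u>0$.

The map $-\log(1-F)$ is convex and nondecreasing, and it turns the sample into a standard exponential one. By Jensen's inequality it suffices to treat that distribution, with $t=-\log u$.

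We show that (6.2) is nonnegative for each $i\le m$. Our condition gives $0<nu\le l-2j-1$, and in particular $l>j+2$. For $x<t$ we have

$$p_+=R=ue^{-x},\qquad p_-=1-L=ue^x,\qquad M=2u\sinh x.$$

So (6.2) is a positive multiple of

$$\int(1-ue^x)^{k-1}1_{\{x<t\}}\cdot\big[l-j-(n-2j)ue^x\big]\,\nu(dx),$$

where $\nu$ is the probability measure on $(0,\infty)$ with density proportional to $e^{-lx}\sinh^jx$.

Both factors are nonincreasing in $x$, and the first is nonnegative. By Chebyshev's association inequality it suffices that the bracket has a nonnegative mean. Under $\nu$, the variable $e^{-2x}$ has the beta distribution with parameters $(l-j)/2$ and $j+1$. Hence

$$\int e^x\,d\nu\le\Big(\frac{l+j}{l-j-2}\Big)^{1/2}\le\frac{l-1}{l-j-2}.$$

The assertion follows because $(l-j)(l-j-2)-(l-1)(l-2j-1)=j^2-1\ge0$. □

**Lemma 6.4.** *Let $C>0$, $\theta=0$ and $p(0)=1$. For $1\le i\le Cn^{2/3}$ and $0<t\le Cn^{-1/3}$ put $c=in^{-2/3}$, $y=tn^{1/3}$ and $\tau=tn^{1/2}/\sigma$. Then, uniformly in $i$, $t$ and $P\in\mathcal L(\omega)$,*

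$$P\{|Q_i|\le t\}-P\{|Q_{i-1}|\le t\}=\frac{\tau\varphi(\tau)}{2\sigma^2n}\big(\Gamma(c,y,\zeta)+o(1)\big),\tag{6.5}$$

*where*

$$\Gamma(c,y,\zeta)=e^{\Lambda(c,y)}\Big[(1-4A\sigma^2\zeta)\cosh S(c,y)-4\sigma^2\kappa c\,\frac{\sinh S(c,y)}y\Big].$$

*The number $\zeta=\zeta(n,i,t)$ lies in $[0,1]$. It tends to 1 as $t\to0$ for fixed $n$ and $i$. As $i\to\infty$, $\zeta-\min(1,c/y)\to0$ uniformly in $t$.*

**Proof.** I. *Change of variable.* In (6.2) substitute $M$ for $x$, using $dM=(p_++p_-)\,dx$. For given $M$, the number $L$ is the solution in $(0,1-M)$ of

$$F^{-1}(L)+F^{-1}(L+M)=2t.$$

Put

$$w=\frac L{1-M},\qquad b=\binom{n-j}kw^k(1-w)^l,\qquad\eta=\frac{p_+-p_-}{p_++p_-},$$

$$J=-\frac12\Big(\frac kL-\frac lR\Big)+\eta\Big(\frac k{2L}+\frac l{2R}+\frac jM\Big).$$

Let $K(t)=bJ$, and let $K(t)=0$ if there is no solution $L$. Then the left side of (6.5) equals

$$\frac1{2(n+1)}\,\mathrm E\,[K(t)-K(-t)],\tag{6.6}$$

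where $M$ is now a beta variable with parameters $j+1$ and $n-j+1$. Put

$$\epsilon=n^{-1/3},\qquad H=M/2=\epsilon c+\epsilon^2\xi,\qquad X=\frac12\Big(1+\frac j{(n+1)M}\Big),$$

$$Y=X\min(1,H/t),\qquad\zeta=\mathrm EY.$$

The beta moments show that $\mathrm EX=1$, that $\mathrm EX^{3/2}$ is bounded, and that $(n+1)M/j\to1$ in probability as $i\to\infty$. This gives the stated properties of $\zeta$.

The variable $M$ is distributed as the $(2i)$th order statistic of $n+1$ uniform variables. By Bernstein's inequality there is an $\alpha>0$ such that, for large $n$,

$$\Pr\{|\xi|>s\}\le2\exp\{-\alpha\min(s^2,n^{1/3}s)\},\qquad s\ge1.\tag{6.7}$$

Along sequences on which $c$ converges, $\xi$ is asymptotically normal with mean 0 and variance $\lim c/2$. The limit is degenerate if $\lim c=0$.

II. *Truncation.* Fix $M$. Since $\eta=\tanh(\frac12\log(p_+/p_-))$, (2.3) gives $|\partial\eta/\partial L|\le1/\min(L,R)$. Since $k$ and $l$ are of order $n$, the quantity $b\,w^{-2}(1-w)^{-2}$ is bounded: it is a bounded multiple of a binomial probability.

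Therefore $K$, as a function of $L$, vanishes at both ends of $(0,1-M)$ and has derivative $O(n^2M^{-1}(1-M)^{-2})$. Also $\partial L/\partial t=2p_+p_-/(p_++p_-)$ is bounded, by (2.3).

By (6.7) and Hölder's inequality, the event $|\xi|>n^{1/5}$ contributes

$$O\big(tn^3\exp(-\alpha n^{2/5}/3)\big)$$

to (6.6). This is $o(\tau\varphi(\tau)/n)$, because $\tau^2=O(n^{1/3})$.

III. *Expansion.* Let $|\xi|\le n^{1/5}$, so that $H=\epsilon(c+o(1))$. All error terms in this part are uniform. For a function $f$ on $[-t,t]$ define $f_e$ and $f_o$ by $f(\pm t)=f_e\pm f_o$.

Write $L=q+v-H$ and $R=1-q-v-H$. For $|s|\le t$, the value $v=v(s)$ solves $\Psi(v-H)+\Psi(v+H)=2s$. By (2.5), $\Psi'(v)=1+\kappa v+A|v|+o(|v|)$. Hence

$$v(0)=-\kappa H^2/2+o(\epsilon^2),\qquad v'(s)=1-\kappa s-A\max(|s|,H)+o(\epsilon).$$

Integration gives $v_o=t(1+O(\epsilon))$ and

$$v_e=-\epsilon^2\Big(\frac{\kappa(c^2+y^2)}2+o(1)\Big),\qquad
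v_o=t-\epsilon^2\Big(A\int_0^y\max(s,c)\,ds+o(1)\Big).\tag{6.8}$$

Let $b_0$ be the value of $b$ at $v=0$, and let $\ell(v)=\log(b/b_0)$. Thus $\ell'(v)=k/L-l/R$. We have

$$k=n(q-H)+\xi/\epsilon+O(1),\qquad l=n(1-q-H)+\xi/\epsilon+O(1).$$

For $v=O(\epsilon)$ it follows that

$$\ell'(0)=\frac{\rho\xi+o(1)}\epsilon,\qquad
\ell''(0)=-n\Big[\frac1{\sigma^2}+\epsilon c\Big(\rho^2+\frac2{\sigma^2}\Big)+o(\epsilon)\Big],\qquad
\ell'''(v)=\frac{2n(\rho+o(1))}{\sigma^2}.$$

Together with (6.8) and $n\epsilon^3=1$, Taylor's formula gives

$$\ell_e=-\frac{\tau^2}2-cy^2\Big(\frac{\rho^2}2+\frac1{\sigma^2}\Big)+\frac{Ay}{\sigma^2}\int_0^y\max(s,c)\,ds+o(1).$$

Since $\rho^2/4+1/\sigma^2=1/(4\sigma^4)$, this is the first formula in

$$\ell_e=-\frac{\tau^2}2+\Lambda(c,y)-\frac{\rho^2cy^2}4+o(1),\qquad
\ell_o=\rho\xi y+S(c,y)+o(y).\tag{6.9}$$

The second, with its error $o(y)$, comes from

$$\ell_o=\tfrac12\int_{v_e-v_o}^{v_e+v_o}\ell'(v)\,dv=v_o\Big[\ell'(0)+\ell''(0)v_e+\frac{n\rho v_o^2}{3\sigma^2}+o(1/\epsilon)\Big].$$

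Next, $J=-\ell'(v)/2+\eta\,(n+o(n)+j/M)$, and the last factor has $v$-derivative $O(n)$. Because $p_\pm=1/\Psi'(v\pm H)$, condition (2.5) gives

$$\eta=-\kappa H-\tfrac A2\big(|v+H|-|v-H|\big)+o(\epsilon),\qquad
\frac{\partial\eta}{\partial v}=-A\,1_{\{|v|<H\}}+o(1)\quad\text{a.e.}$$

The term containing $A$ in the first formula is odd and Lipschitz in $v$, and $v_e=O(\epsilon^2)$. So $\eta_e=-\kappa H+o(\epsilon)$. The even part of $\ell'(v(\cdot))$ is $o(n\epsilon)$. Since $H(n+j/M)=n\epsilon(2c+o(1))$, we obtain

$$J_e=n\epsilon\,(-2\kappa c+o(X)).\tag{6.10}$$

Furthermore,

$$\frac{\partial J}{\partial v}=\frac n{2\sigma^2}-2nX\big(A\,1_{\{|v|<H\}}+o(1)\big).$$

The inequality $|v(s)|<H$ holds if and only if $\Psi(-2H)<2s<\Psi(2H)$, and these bounds are $\pm2H(1+o(1))$. Integration over $|s|\le t$ gives

$$J_o=\frac{nt}{2\sigma^2}\big(1-4A\sigma^2Y+o(X)\big).\tag{6.11}$$

IV. *Expectation.* We have $K(t)-K(-t)=2b_0e^{\ell_e}(J_o\cosh\ell_o+J_e\sinh\ell_o)$. By (6.10) and (6.11), this equals

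$$\frac{nt}{\sigma^2}\,b_0e^{\ell_e}\Big[(1-4A\sigma^2Y+o(X))\cosh\ell_o-(4\sigma^2\kappa c+o(X))\frac{\sinh\ell_o}y\Big].$$

By Stirling's formula, $(2\pi n)^{1/2}\sigma b_0$ is bounded and tends to 1 in probability. The bracket is $O(Xe^{O(|\xi|)})$, which is uniformly integrable by (6.7).

It suffices to consider sequences along which $c$, $y$, $\kappa$ and $A$ converge. If $\lim c=0$, then $\xi\to0$ in probability. If $\lim c>0$, then $Y-\zeta\to0$ in probability. In both cases $Y$ may be replaced by $\zeta$ in the expectation.

Finally, for a centred normal $\xi$ with variance $c/2$,

$$\mathrm E\cosh(\rho\xi y+S)=e^{\rho^2cy^2/4}\cosh S,$$

and the same holds for $\sinh$. This factor cancels the last explicit term of $\ell_e$ in (6.9). Substitution in (6.6) gives (6.5). □

**Corollary 6.12.** *In the setting of Lemma 6.4, let $m\to\infty$ with $c=mn^{-2/3}\le C$. Then, uniformly in $t$ and $P$,*

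$$P\{|Q_m|\le t\}-P\{|Z_r|\le t\}=\frac{2\varphi(\tau)}\tau\big(G(0,y)-G(c,y)+o(cy^2)\big).\tag{6.13}$$

**Proof.** Differentiation gives

$$\Gamma(s,y,\min(1,s/y))=-\frac{4\sigma^4}{y^2}\,\frac{\partial G(s,y)}{\partial s}.$$

As a function of $s\in[0,C]$, the left side is bounded and of bounded variation, uniformly in $y\le C$.

Sum (6.5) over $i\le m$. For $i\ge m^{1/2}$ we may replace $\zeta$ by $\min(1,in^{-2/3}/y)$, and the remaining terms are negligible. The average of the $m$ values of $\Gamma$ is then a Riemann sum, equal to

$$\frac{4\sigma^4}{cy^2}\big(G(0,y)-G(c,y)\big)+o(1).$$

Since $m/n=cy^2/(\sigma^2\tau^2)$, this gives (6.13). □

## 7. Concluding remarks

Theorem 4.3 does not cover the boundary case $B=0$, which includes the symmetric triangular density at its median. It says nothing about $m$ of larger order than $n^{2/3}$, and its proof gives no explicit $n_0$. Theorem 5.1(ii) is proved only for odd $n$.

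Theorem 5.3 leaves open whether the larger gains that Reiss obtained for smoother densities are compatible with exact domination under log-concavity. Its proof rests on the negative weights of $\hat Q$, so an estimator in which their effect is truncated would be the natural candidate.
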